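# Lower Bounds for the Nonnested Augmented Subspace Method for Eigenvalue Problems with Touching Curved Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the coarse mesh of the nonnested augmented subspace method can be when the interfaces are curved. The example is a cube filled with $m^3$ touching balls, $m\ge2$, with coefficient $\kappa\ge16$ in the balls and $1$ outside. The coarse space consists of piecewise polynomials of fixed degree on an arbitrary shape-regular tetrahedral mesh with $N$ elements. We consider the local convergence factor with exact fine solves as the fine mesh size tends to zero. If $N\le c\kappa^2/\log^2\kappa$, the factor for the first eigenpair is at least $c\min\{1,m^2/\log\kappa\}$. If also $\log\kappa\le cm^2$, the iteration is unstable at the second eigenpair. For fixed $m$, the order $1/\log\kappa$ and the exponent $2$ are sharp, and the best factor attainable with $N$ elements is of exact order $1/\log N$ in the worst case over $\kappa$.

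**Keywords.** Augmented subspace method, eigenvalue problem, curved interface, high contrast, lower bound.

**AMS subject classifications.** 65N25, 65N30, 65N50, 65N55.

## 1 Introduction

Eigenvalue problems for composite materials often need very fine meshes. Multilevel correction and augmented subspace methods [14, 15, 21, 22] reduce their cost by solving only linear equations on the fine mesh. The eigenvalue problem itself is solved in a coarse space $V_H$ enlarged by a few fine functions. The saving therefore depends on how small $V_H$ can be.

Dang, Xie, Zhao and Zhou [7] extended this approach to nonnested meshes in order to treat curved interfaces. After $L$ steps, their error estimate has the form
$$\|u-u_h^{(L)}\|_a\le C_0\gamma^L\|u-u^{(0)}\|_a+C_0\,\delta(u,V_h).\tag{1.1}$$
Here $\delta(u,V_h)$ is the best approximation error in the fine space, and $\gamma$ is independent of the fine mesh. With exact linear solves, $\gamma=O(\eta_a(V_H))$, where $\eta_a$ is the approximation quantity defined in (2.2). The factor was later improved to $O(\eta_a^2(V_H))$ for nested spaces [6] and for Crouzeix–Raviart elements [9]. For a fixed regular problem in three dimensions this is $O(N^{-2/3})$, where $N$ is the number of coarse elements. All these results need a sufficiently fine coarse mesh, although [22, Remark 3.1] reports that very small ones suffice in practice.

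This paper determines what that requirement costs when interfaces touch. The coefficient in Example 1 of [7] is large on two tangent discs. We take a three-dimensional counterpart, a cubic packing of $m^3$ balls with contrast $\kappa$. A nonnested coarse mesh may be graded or moved freely, so we allow every shape-regular tetrahedral mesh and any fixed polynomial degree. The mesh may depend on $\kappa$. For the best factor $\gamma$ in (1.1), with exact fine solves, we prove the following.

- If $N\le c\kappa^2/\log^2\kappa$, then $\gamma\ge c\min\{1,m^2/\log\kappa\}$ for the first eigenpair. If also $\log\kappa\le cm^2$, then $\gamma>1$ for the second eigenpair (Theorem 4.1). At a contrast exponential in $m^2$, the second eigenpair thus needs $\exp(cm^2)$ coarse elements.
- For fixed $m$, the optimal factor for the first eigenpair stays of order $1/\log\kappa$ while $N$ grows from a power of $\log\kappa$ to $c\kappa^2/\log^2\kappa$. It is bounded by a positive power of $\kappa^2/N$ for larger $N$. Its supremum over $\kappa$ is of order $1/\log N$ (Theorem 5.1 and Corollary 5.1).

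The cause is the contact between two balls. Its conductance is of order $\log\kappa$, as is classical from the asymptotic studies of Keller [11] and Batchelor and O'Brien [2]; see [3] for variational network approximations. Our main observation is that every shape-regular mesh with $N\le c\kappa^2$ elements gives the contact a conductance of at least $c\kappa/\sqrt N$.

The closest numerical work that we know concerns planar composites. Peterseim [17] proves weighted regularity and upper error bounds for densely packed, perfectly conducting discs, and Peterseim and Carstensen [18] construct special elements for the gaps. Negative results are known for specially constructed rough or oscillatory coefficients [1, 23] and for coefficients that are not quasi-monotone [13, 16]. In mesh generation, the local feature size bounds the size of a mesh that is required to conform to the geometry [19]. Our bound concerns the convergence factor and holds whether or not the mesh conforms to the interfaces. We know of no earlier bound of this kind.

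Section 2 describes the problem. Section 3 defines the convergence factor and relates it to the coarse space. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 contains some conclusions.

## 2 The eigenvalue problem and its finite element spaces

Let $m\ge2$ be an integer, $\kappa\ge16$ and $0\le\tau\le\kappa^{-2}$. Divide $\Omega=(0,2m)^3$ into $m^3$ cubic cells of side $2$, and place a ball of radius $1-\tau$ at the centre of each. Set $\mathcal A=\kappa$ in the balls and $\mathcal A=1$ elsewhere. The balls touch when $\tau=0$. The lower bounds also cover $\tau>0$, where the interfaces are disjoint spheres inside $\Omega$.

With $V=H_0^1(\Omega)$, the problem is to find $(\lambda,u)\in\mathbb R\times V$ with $a(u,u)=1$ and
$$a(u,v):=\int_\Omega\mathcal A\nabla u\cdot\nabla v=\lambda\int_\Omega uv=:\lambda b(u,v),\qquad\forall v\in V.\tag{2.1}$$
The two forms induce norms $\|\cdot\|_a$ and $\|\cdot\|_b$. Orthogonality always refers to $a$. The eigenvalues are $\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $u_j$, and $M(\lambda)$ denotes the eigenspace of $\lambda$.

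Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$. For a closed subspace $W\subset V$, put $\delta(v,W)=\inf_{w\in W}\|v-w\|_a$ and
$$\eta_a(W)=\sup_{\|f\|_b=1}\delta(Tf,W)=\sup_{0\ne x\perp W}\frac{\|x\|_b}{\|x\|_a}.\tag{2.2}$$
The second equality follows from $\delta(Tf,W)=\sup_{x\perp W}b(f,x)/\|x\|_a$.

The coarse mesh is any conforming partition of $\Omega$ into $N$ closed tetrahedra $K$ of diameter $h_K$. Its shape parameter $\sigma$ is the least number such that every $K$ contains a ball of diameter $h_K/\sigma$. The space $V_H\subset V$ consists of the continuous piecewise polynomials of degree at most $p$.

The fine spaces $V_h\subset V$ are any finite element spaces such that $\delta(v,V_h)\to0$ for all $v\in V$ as $h\to0$. No inclusion between $V_H$ and $V_h$ is assumed. The orthogonal projectors onto these spaces are $\mathcal P_H$ and $\mathcal P_h$. As in the analysis of [7], all integrals are exact.

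Let $\lambda_{1,H}$ be the smallest Ritz value in $V_H$, or $\infty$ if $V_H=\{0\}$. A nonzero polynomial cannot satisfy $-\mathcal A\Delta u=\lambda u$ on an open set. Hence $V_H$ contains no eigenfunction, and $\lambda_1<\lambda_{1,H}$.

We continue the balls and $\mathcal A$ periodically to $\mathbb R^3$. Functions on $\Omega$ are continued by odd reflection in its faces, and the mesh is reflected with them.

For two neighbouring balls $B_\pm$, we use local coordinates $x=(x',x_3)$, $r=|x'|$, in which the centres are $(0,0,\pm1)$. For $r\le1/2$, the gap between them is $|x_3|\le g(r)$, where
$$g(r)=1-\sqrt{(1-\tau)^2-r^2}\le\tau+r^2 .$$
The traces $v_\pm(x')=v(x',\pm g(r))$ satisfy
$$|v_+-v_-|^2\le2g\int_{-g}^{g}|\partial_3v|^2\,dx_3\quad\text{for almost every }x'.\tag{2.3}$$

The positive constants $c$ and $C$ depend at most on $p$. The constant $C_m$ may also depend on $m$.

## 3 Augmented subspace algorithm and its convergence factor

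We consider Algorithm 1 of [7] with an exact linear solve. An exact solve meets the accuracy requirement of [7] for every tolerance. A lower bound for this case therefore restricts any improvement of the estimates there.

**Algorithm 1.** Given $(\lambda_h^{(\ell)},u_h^{(\ell)})$ with $\lambda_h^{(\ell)}>0$:

1. Compute $\widetilde u_h=\lambda_h^{(\ell)}\mathcal P_hTu_h^{(\ell)}$.
2. Solve the Ritz problem for (2.1) in $V_H+\operatorname{span}\{\widetilde u_h\}$. Let $(\lambda_h^{(\ell+1)},u_h^{(\ell+1)})$ be the normalized Ritz pair with the largest component along $\widetilde u_h$, with the sign chosen to make this component positive.

The output does not depend on the scalar $\lambda_h^{(\ell)}$. We call $\gamma>0$ *admissible* for $(\lambda_j,u_j)$ if there is a constant $C_0$ such that
$$\limsup_{h\to0}\delta\big(u_h^{(L)},M(\lambda_j)\big)\le C_0\gamma^L\|u_j-u^{(0)}\|_a\tag{3.1}$$
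for all $L\ge1$ and all normalized initial values $u^{(0)}$ in some neighbourhood of $u_j$ in $V$. The *convergence factor* $\gamma_j$ is the infimum of the admissible numbers.

Condition (3.1) is weaker than (1.1). The constant and the neighbourhood may depend on $\mathcal A$ and $V_H$, and movement within a multiple eigenspace is not counted as error.

The following tool is a linearization argument. Formula (3.3) in its proof is an analogue of the two-grid identity for linear systems [8]. The upper bound in (3.2) is a local nonnested counterpart of the estimate in [6].

**Lemma 3.1.** *If $\lambda_1<\lambda_j<\lambda_{1,H}$, then $\gamma_j\ge\lambda_j/\lambda_1$. For the first eigenpair, $\gamma_1<1$ and*
$$\lambda_1\eta_a^2\big(V_H+\operatorname{span}\{u_1\}\big)\le\gamma_1\le\frac{\lambda_1\lambda_2}{\lambda_2-\lambda_1}\,\eta_a^2(V_H).\tag{3.2}$$
*For each $\gamma\in(\gamma_1,1)$, estimate (1.1) holds with $u=u_1$ for all small $h$ and all $u^{(0)}$ near $u_1$.*

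*Proof.* Let $(\lambda,u)$ be an eigenpair with $\lambda<\lambda_{1,H}$. The form $s=a-\lambda b$ is positive definite on $V_H$, and $s(u,\cdot)=0$. Put
$$W=V_H\oplus\operatorname{span}\{u\},\qquad X=\{z\in V:\ s(z,V_H)=0,\ a(z,u)=0\}.$$
Then $V=W\oplus X$. Let $J$ be the projector onto $X$ along $W$, and let $Q$ be the orthogonal projector onto $W^\perp$.

*Linearization.* The number $\lambda$ is the lowest Ritz value in $W$, and it is simple. For $w$ near $u$, the lowest normalized Ritz vector in $V_H+\operatorname{span}\{w\}$ is therefore a smooth function
$$R(w)=v_H(w)+\xi(w)w,\qquad v_H(u)=0,\quad\xi(u)=1.$$
The other Ritz vectors are orthogonal to $R(w)$, so Algorithm 1 selects $R(w)$. Near $u$, one step is thus the map $\Phi_h(v)=R(\lambda\mathcal P_hTv)$. Since $T$ is compact on $V$, we have $\mathcal P_hT\to T$ in operator norm. Hence $\Phi_h\to\Phi:=R\circ\lambda T$ uniformly near $u$.

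The form of $R$ gives $R'(u)y-y\in W$. Differentiate the Ritz equations and the normalization, and use that the Rayleigh quotient is stationary at $u$. This gives $R'(u)y\in X$. Therefore $R'(u)=J$ and $E:=\Phi'(u)=\lambda JT$.

Let $G=\lambda QTJ$ on $W^\perp$. Then $EJ=JG$ on $W^\perp$, and $E$ maps $V$ into $X=JW^\perp$. So $E$ and $G$ have the same spectral radius. For $x,y\in W^\perp$,
$$a(Gx,y)=a(x,y)-s(Jx,Jy),\qquad s(Jx,Jx)=\min_{w\in W}s(x+w,x+w).$$
Thus $G$ is compact and self-adjoint, and $a(Gx,x)\ge\lambda\|x\|_b^2$. Its spectral radius is its largest eigenvalue,
$$\nu=1-\inf_{v\notin W}\frac{s(v,v)}{\|Qv\|_a^2}\ \ge\ \lambda\eta_a^2(W).\tag{3.3}$$

*Estimates for $\nu$.* If $\lambda>\lambda_1$, then $s(u_1,u_1)=1-\lambda/\lambda_1<0$, so $u_1\notin W$. Since $\|Qu_1\|_a\le1$, (3.3) gives $\nu\ge\lambda/\lambda_1>1$.

If $\lambda=\lambda_1$, expand $x=Qv=\sum_{i\ge2}x_iu_i$. The Cauchy–Schwarz inequality gives
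$$\|x\|_a^4=a(v,x)^2\le s(v,v)\sum_{i\ge2}\frac{\lambda_ix_i^2}{\lambda_i-\lambda_1}\le s(v,v)\Big(\|x\|_a^2+\frac{\lambda_1\lambda_2}{\lambda_2-\lambda_1}\|x\|_b^2\Big).$$
By (2.2), $\nu\le t/(1+t)$, where $t$ is the right-hand side of (3.2). In both cases $\nu\ne1$.

*Every admissible number is at least $\nu$.* Let $Gx=\nu x$ with $x\neq0$, and put $z=Jx$. Then $Ez=\nu z$. Also $z\notin M(\lambda)$, because $s(z,z)=(1-\nu)\|x\|_a^2\ne0$. Take $u^{(0)}=(u+tz)/\|u+tz\|_a$. For fixed $L$ and small $t>0$,
$$\lim_{h\to0}u_h^{(L)}=\Phi^L(u^{(0)})=u+t\nu^Lz+o(t).\tag{3.4}$$
Divide (3.1) by $t$ and let $t\to0$. This gives $\nu^L\delta(z,M(\lambda))\le C_0\gamma^L\|z\|_a$ for all $L$, so $\gamma\ge\nu$.

*The converse for $\lambda=\lambda_1$.* Let $\nu<\gamma<1$, and choose an equivalent norm on $V$ in which $\|E\|<\gamma$. We have $\Phi_h'(v)\to E$ as $v\to u$ and $h\to0$. So $\Phi_h$ is $\gamma$-Lipschitz on a fixed ball about $u$ for all small $h$. Moreover,
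$$\|\Phi_h(u)-u\|=\|R(\mathcal P_hu)-R(u)\|=O(\delta(u,V_h)).$$
The ball is therefore invariant for small $h$, and iteration gives (1.1). Hence $\gamma_1=\nu$. ∎

**Remark 3.1.** The lower bounds use only (3.4). They remain valid if the coarse part of each iterate is interpolated on shape-regular fine meshes, as in the implementation of [7], because these interpolants converge in $V$ uniformly on bounded subsets of $V_H$. They also remain valid if initial values must be outputs of a previous step, which is how the hypothesis of [7, Theorem 3.1] is maintained. Indeed, $\Phi(u^{(0)})=u+t\nu z+o(t)$ can serve as the initial value.

## 4 Lower bounds for arbitrary coarse meshes

Let $\bar v_B$ be the mean of $v$ over a ball $B$, and put $|v|_*^2=\sum_{B\subset\Omega}\bar v_B^2$. The Cauchy–Schwarz inequality and the Poincaré inequality on a cell give
$$|v|_*^2\le\|v\|_b^2\le C\big(|v|_*^2+\|v\|_a^2\big).\tag{4.1}$$
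We first estimate the energy needed to give the balls nonzero means, in $V$ and in $V_H$.

**Lemma 4.1.** *Every $v\in V$ satisfies*
$$|v|_*^2\le\frac{Cm^2}{\log\kappa}\|v\|_a^2.\tag{4.2}$$
*If $120\sigma\sqrt N\le\kappa$, every $v\in V_H$ satisfies*
$$|v|_*^2\le\frac{Cm^2\sigma\sqrt N}{\kappa}\|v\|_a^2.\tag{4.3}$$

*Proof.* Let $B_+$ be a ball in $\Omega$ and let $B_-$ be the ball directly below it, possibly outside $\Omega$. Let $c_\pm$ be the means of $v$ over $B_\pm$, and let $\mathcal E$ be the integral of $\mathcal A|\nabla v|^2$ over their two cells. It suffices to prove, in the two respective cases,
$$|c_+-c_-|^2\le\frac{C\mathcal E}{\log\kappa},\qquad |c_+-c_-|^2\le\frac{C\sigma\sqrt N}{\kappa}\mathcal E.\tag{4.4}$$
Indeed, $c_-=-c_+$ at the bottom face. Each $\bar v_B^2$ is therefore at most $m$ times the sum of the $m$ squared differences in its column, and summation gives the lemma.

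The trace embedding $H^1(B_\pm)\to L^4(\partial B_\pm)$ and the Poincaré inequality give
$$\|v_\pm-c_\pm\|_{L^4(\{r<1/2\})}^2\le C\mathcal E/\kappa.\tag{4.5}$$
We also use
$$|c_+-c_-|^2\le3\big(|v_+-v_-|^2+|v_+-c_+|^2+|v_--c_-|^2\big).\tag{4.6}$$

For the first bound, multiply (4.6) by $r^{-2}$ and integrate over the annulus $\kappa^{-1/2}<r<1/2$. There $g\le2r^2$ and $r^{-2}\le\kappa$. By (2.3) and (4.5), the right-hand side contributes at most $C\mathcal E$. The integral of $r^{-2}$ is at least $\frac\pi2\log\kappa$. This proves the first bound in (4.4).

For the second bound, set $\rho=(120\sigma\sqrt N)^{-1}$, so that $\tau\le\rho^2$. Put
$$\mathcal G=\{r<\rho,\ |x_3|\le g(r)\},\qquad Z=\{r\le2\rho,\ |x_3|\le1\}.$$
The part of $Z$ outside $B_+\cup B_-$ lies in the slab $|x_3|\le5\rho^2$. Call an element meeting $\mathcal G$ *large* if $h_K\ge60\sigma\rho^2$, and *small* otherwise.

Let $K$ be large, and put $K^*=K\cap Z$. Shrink $K$ about a point of $K\cap\mathcal G$ to diameter $\min\{h_K,\rho\}$. The resulting tetrahedron lies in $K^*$. The height of the convex body $K^*$ is therefore at least $\min\{h_K,\rho\}/\sigma\ge60\rho^2$.

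A horizontal section of a convex body has area at most three times the volume divided by the height. This follows by taking the cones from the section to a highest and a lowest point. The slab thus occupies at most the fraction $3\cdot10\rho^2/(60\rho^2)=1/2$ of $K^*$. It follows that
$$\int_{K^*}|\partial_3v|^2\le C\int_{K^*\cap(B_+\cup B_-)}|\partial_3v|^2.\tag{4.7}$$
For $p=1$ this is immediate. For general $p$, use the inequality of Brudnyi and Ganzburg [5]: a polynomial $P$ of degree at most $n$ satisfies
$$\sup_{K^*}|P|\le(12|K^*|/|S|)^n\sup_S|P|$$
for every $S\subset K^*$ of positive measure. Take $P=\partial_3v$, and let $S$ be the subset of $K^*\cap(B_+\cup B_-)$ where $P^2$ is at most twice its mean over that set. Then $|S|\ge|K^*|/4$, and (4.7) follows.

There are at most $2N$ small elements, including reflected ones. Their projections onto the $x'$-plane have total area at most
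$$2N\pi(60\sigma\rho^2)^2=\pi\rho^2/2.$$
Remove these projections from the disc $r<\rho$, and call the remainder $F$. Then $|F|\ge\pi\rho^2/2$, and the gap over $F$ is covered by large elements. Estimates (2.3) and (4.7), and Hölder's inequality with (4.5), give
$$\int_F|v_+-v_-|^2\le\frac{C\rho^2}{\kappa}\mathcal E,\qquad\int_F|v_\pm-c_\pm|^2\le\frac{C\rho}{\kappa}\mathcal E.$$
Averaging (4.6) over $F$ yields $|c_+-c_-|^2\le C\mathcal E/(\kappa\rho)$. This is the second bound in (4.4). ∎

The next lemma supplies functions for which (4.2) is of the right order.

**Lemma 4.2.** *For $1\le k\le m^3$ there is a subspace $S_k\subset V$ of dimension $k$ such that*
$$|\phi|_*^2\ge\frac{c\,m^2}{k^{2/3}\log\kappa}\|\phi\|_a^2,\qquad\forall\phi\in S_k.\tag{4.8}$$

*Proof.* We construct a map that collapses most of each ball to its centre. On the cell $[-1,1]^3$, with the ball centred at $0$, define
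$$\mu(r)=\frac{r^2}2+\Big(\frac1\kappa-r\Big)_+,\qquad Y_3(x)=\operatorname{sign}(x_3)\Big(1-\frac{1-|x_3|}{\mu(|x'|)}\Big)_+ .$$
Define $Y_1$ and $Y_2$ by permuting the coordinates. On $[0,\sqrt2]$ we have $0<\mu\le1$ and $|\mu'|\le2$.

The function $Y_i$ equals $\pm1$ on $x_i=\pm1$ and is even in the other variables. Thus $Y=(Y_1,Y_2,Y_3)$, translated to every cell, defines a Lipschitz map of $\overline\Omega$. It maps each cell and each cell face into itself.

The function $Y_3$ vanishes outside the layers $1-|x_3|<\mu(r)$, and $|\nabla Y_3|\le3/\mu$ within them. For $r\ge1/\kappa$ these layers miss the ball, since points of the ball satisfy $|x_3|\le1-r^2/2$. For $r\le1/\kappa$ we have $\mu\ge\kappa^{-2}/8+(\kappa^{-1}-r)/2$. Hence
$$\int_{\rm cell}\mathcal A|\nabla Y|^2\le C\int_{1/\kappa}^{\sqrt2}\frac{r\,dr}{\mu}+C\kappa\int_0^{1/\kappa}\frac{r\,dr}{\mu}\le C\log\kappa.$$
Also, $Y$ maps the ball to its centre outside three cylinders of radius $1/\kappa$. These cylinders contain less than half of the ball.

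Let $l=\lfloor m/\lceil k^{1/3}\rceil\rfloor$, so that $l\ge m/(4k^{1/3})$. Choose $k$ disjoint open cubes $\Omega_i\subset\Omega$, each made of $l^3$ cells. Put
$$\phi_i(x)=\operatorname{dist}\big(Y(x),\mathbb R^3\setminus\Omega_i\big).$$
Then $\phi_i\in H_0^1(\Omega_i)$ and $\|\phi_i\|_a^2\le Cl^3\log\kappa$. The mean of $\phi_i$ over a ball in $\Omega_i$ is at least half the distance from its centre to $\partial\Omega_i$. So $|\phi_i|_*^2\ge cl^5$. Since the cubes are disjoint, the span of the $\phi_i$ satisfies (4.8). ∎

**Theorem 4.1.** *There is $c_0>0$, depending only on $p$, with the following property. Let $2\le k\le m^3$, and suppose that the coarse mesh satisfies*
$$\sigma\sqrt N\le c_0\,\frac{\kappa}{k^{2/3}\log\kappa}.\tag{4.9}$$

1. *For every subspace $U\subset V$ with $\dim U<k$,*
$$\eta_a^2(V_H+U)\ge\frac{c\,m^2}{k^{2/3}\log\kappa}.$$
2. *The convergence factor of the first eigenpair satisfies*
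$$\gamma_1\ge c\min\Big\{1,\frac{m^2}{\log\kappa}\Big\}.$$
3. *If also $k^{2/3}\log\kappa\le c_0m^2$, then $\lambda_{1,H}\ge2\lambda_k$ and*
$$\gamma_j\ge\lambda_j/\lambda_1>1,\qquad j=2,\dots,k.$$

*Proof.* For small $c_0$, condition (4.9) allows us to use (4.3). Choose $0\ne\phi\in S_k$ such that $x=\phi-\mathcal P_H\phi$ is orthogonal to $U$. Then $x\perp V_H+U$. Both $\|x\|_a$ and $\|\mathcal P_H\phi\|_a$ are at most $\|\phi\|_a$. By (4.1), (4.3) and (4.8),
$$\|x\|_b\ge|\phi|_*-|\mathcal P_H\phi|_*\ge m\bigg(\frac{c}{(k^{2/3}\log\kappa)^{1/2}}-C\Big(\frac{\sigma\sqrt N}{\kappa}\Big)^{1/2}\bigg)\|\phi\|_a .$$
For small $c_0$, the second term in the bracket is at most half of the first. Part 1 now follows from (2.2).

Estimates (4.1) and (4.2) give $1/\lambda_1\le C(1+m^2/\log\kappa)$. Condition (4.9) also holds with $k$ replaced by $2$. Part 1 with $U=\operatorname{span}\{u_1\}$, together with (3.2), proves part 2.

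Finally, the min–max principle with (4.1) and (4.8) gives $\lambda_k\le Ck^{2/3}m^{-2}\log\kappa$. Estimates (4.1) and (4.3) give $1/\lambda_{1,H}\le C(1+m^2\sigma\sqrt N/\kappa)$. Under the assumptions of part 3, $\lambda_k/\lambda_{1,H}\le Cc_0\le1/2$. Lemma 3.1 completes the proof. ∎

**Corollary 4.1.** *There are $c_1>0$ and $m_0$, depending only on $p$, such that the following holds. If $m\ge m_0$ and $\kappa=\exp(c_1m^2)$, then every coarse mesh with $\sigma^2N\le\exp(c_1m^2)$ has $\gamma_1\ge c$ and $\gamma_2>1$.*

*Proof.* Take $k=2$ and $c_1=c_0/2$. Since $\sigma\sqrt N\le\sqrt\kappa$, condition (4.9) holds for large $m$. ∎

In particular, aspect ratios that are polynomial in $m$ do not remove the obstruction.

## 5 Sharpness of the lower bounds

In this section $\tau=0$. Let $d(x)$ be the distance from $x$ to the set of contact points. Let $\omega(x)$ be the second smallest of the distances from $x$ to the balls of the periodic packing. This is a local feature size in the sense of [19].

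The function $\omega$ is $1$-Lipschitz, is at most $1$, and vanishes only at the contacts. Near a contact, $\omega=\sqrt{r^2+(1+|x_3|)^2}-1$. Hence
$$c\,d^2\le\omega\le d,\qquad\omega\ge c(r^2+|x_3|)\ \text{ near a contact}.\tag{5.1}$$
Write $D(x,t)$ for the open ball with centre $x$ and radius $t$. Then $D(x,\omega(x))$ meets at most one closed ball of the packing.

By Vitali's covering lemma, $\overline\Omega$ without its contact points is covered by balls $D_i=D(y_i,\omega_i/8)$, with $y_i\in\overline\Omega$ and $\omega_i=\omega(y_i)$, whose enlargements $4D_i$ have bounded overlap. On $4D_i$, the function $\omega$ is comparable to $\omega_i$.

At a contact $q$, let $Z_t(q)=\{r<t,\ |x_3|<t\}$ in the local coordinates. We use the weighted norm
$$[w]^2=\int_\Omega\mathcal A\big(|\nabla w|^2+\omega^2|\nabla^2w|^2\big),$$
where second derivatives are taken separately inside and outside the balls. Weighted regularity of this type was used in the plane in [17].

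Let $V_\infty$ consist of the functions in $V$ that vanish on all balls, and let $\mathcal P_\infty$ be its orthogonal projector. For $f\in L^2(\Omega)$ we treat two cases together:
$$\text{(A)}\quad z=Tf,\ \ t_0=1/\kappa;\qquad\qquad\text{(B)}\quad z=\mathcal P_\infty Tf,\ \ t_0=1/16.$$
After odd reflection, $\int\mathcal A\nabla z\cdot\nabla\varphi=\int f\varphi$ for compactly supported $\varphi\in H^1(\mathbb R^3)$. In case (B), $\varphi$ must vanish on the balls. Put $\Theta=\|f\|_b^2+\|z\|_a^2$.

**Lemma 5.1.** *There is an absolute constant $\alpha\in(0,2/3]$ such that the following holds in both cases. For $0<\rho\le t_0$ there is $w\in V$, constant on each $Z_\rho(q)$, with*
$$\|z-w\|_a^2\le C(\rho/t_0)^\alpha\Theta,\qquad[w]^2\le C\Theta.$$

*Proof. Step 1: regularity away from the contacts.* We claim that
$$\omega_i^2\int_{D_i}\mathcal A|\nabla^2z|^2\le C\int_{4D_i}\big(\mathcal A|\nabla z|^2+f^2\big).\tag{5.2}$$
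If $2D_i$ meets no sphere, this is interior regularity for the Laplacian.

Otherwise $4D_i$ meets exactly one sphere, and rotations about its centre preserve $\mathcal A$ locally. Let $z_\theta$ be the difference quotient of $z$ under rotation through a small angle $\theta$ about a coordinate axis through this centre. Let $\chi$ be a cutoff equal to $1$ on $D_i$ and supported in $2D_i$. The test function $(\chi^2z_\theta)_{-\theta}$ is allowed in both cases. With Young's inequality it gives
$$\int\mathcal A\chi^2|\nabla z_\theta|^2\le C\int_{4D_i}\big(\omega_i^{-2}\mathcal A|\nabla z|^2+f^2\big).$$
Let $\theta\to0$ for the three axes. Since $D_i$ lies within distance $3/8$ of the unit sphere, this controls all second derivatives except the purely radial one. That derivative is given by $-\mathcal A\Delta z=f$ on each side; in case (B), $z=0$ on the inner side. This proves (5.2), and summation gives $[z]^2\le C\Theta$.

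*Step 2: a Poincaré inequality at a contact.* Fix a contact $q\in\overline\Omega$ and $t\le t_0$. Put $A_t=Z_{2t}\setminus Z_t$ and $e=\int_{A_t}\mathcal A|\nabla z|^2$. We claim that
$$\int_{A_t}\mathcal A|z-c_t|^2\le Ct^2e\tag{5.3}$$
for a constant $c_t$, which is zero in case (B) and whenever $q\in\partial\Omega$.

The gap within $A_t$ consists of vertical segments of length at most $8t^2$ over the annulus $t<r<2t$. In case (B), $z$ vanishes at their ends, and (5.3) follows.

In case (A), let $c_\pm$ be the means of $z$ over $A_t^\pm=A_t\cap B_\pm$. The rescaled sets $t^{-1}A_t^\pm$ are uniformly bi-Lipschitz images of half of $Z_2\setminus Z_1$. The Poincaré and trace inequalities therefore give
$$\int_{A_t^\pm}|z-c_\pm|^2+t\int_{t<r<2t}|z_\pm-c_\pm|^2\,dx'\le Ct^2e/\kappa.$$
Integration along the vertical segments shows that the integral of $|z-c_+|^2$ over the gap is at most $Ct^2e$. By (2.3) and (4.6), we also have $t^2|c_+-c_-|^2\le C(t^2+t/\kappa)e$. Since $\kappa t\le1$, this gives $\kappa t^3|c_+-c_-|^2\le Ct^2e$. Thus (5.3) holds with $c_t=(c_++c_-)/2$. At a boundary contact, $c_t=0$ by oddness.

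*Step 3: decay of the energy.* We use Widman's hole-filling argument [20]. Put
$$\mathcal E(t)=\int_{Z_t}\mathcal A|\nabla z|^2,\qquad\Theta_q=\mathcal E(1/8)+\int_{Z_{1/8}}f^2.$$
Then $\sum_q\Theta_q\le2\Theta$. Let $\psi_t$ be a smooth cutoff equal to $1$ on $Z_t$ and supported in $Z_{2t}$, with $|\nabla^j\psi_t|\le Ct^{-j}$ for $j\le2$. By (5.3),
$$\int\mathcal A\big|\nabla\big(\psi_t(z-c_t)\big)\big|^2\le C\mathcal E(2t).\tag{5.4}$$

Test the equation with $\psi_t^2(z-c_t)$. Use (5.3) for the term containing $\nabla\psi_t$. For the term containing $f$, use the Friedrichs inequality on $Z_{2t}$ and (5.4). The result is
$$\mathcal E(t)\le C\big(\mathcal E(2t)-\mathcal E(t)\big)+Ct\Theta_q .$$
Hence $\mathcal E(t)\le2^{-\alpha}\mathcal E(2t)+Ct\Theta_q$ for $t\le t_0$, with an absolute $\alpha\in(0,2/3]$. Iteration gives $\mathcal E(2\rho)\le C(\rho/t_0)^\alpha\Theta_q$.

*Step 4: definition of $w$.* Subtract $\psi_\rho(z-c_\rho)$ from $z$ at every contact, and call the result $w$. It belongs to $V$ and is constant on each $Z_\rho(q)$. The bound for $\|z-w\|_a$ follows from (5.4) and Step 3. Since $\omega\le C\rho$ on $Z_{2\rho}$, the product rule, (5.3) and Step 1 give $[w]^2\le C\Theta$. ∎

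Fix a sufficiently large absolute constant $\sigma_0$. A coarse mesh is of *type $(\varepsilon,\rho)$* if $\sigma\le\sigma_0$ and there is an $\varepsilon$-Lipschitz function $\mathcal H$ on $\overline\Omega$ with
$$\mathcal H\le\varepsilon\max\{\omega,\rho^2\},\qquad\mathcal H(x)/\sigma_0\le h_K\le\mathcal H(x)\quad\text{for }x\in K.$$
Such a mesh need not fit the interfaces.

**Lemma 5.2.** *There is an absolute $\varepsilon_0>0$ such that the following holds. Let the mesh be of type $(\varepsilon,\rho)$ with $\varepsilon\le\varepsilon_0$ and $\rho\le1/16$. If $w\in V$ is constant on each $Z_\rho(q)$ and $[w]<\infty$, then*
$$\delta(w,V_H)^2\le C\varepsilon^{2/3}[w]^2.$$

*Proof.* Apply the Sobolev inequality to a cutoff of $\nabla w$, separately inside and outside a unit ball. This gives
$$\omega_i^2\|\mathcal A^{1/2}\nabla w\|_{L^6(2D_i)}^2\le C\int_{4D_i}\mathcal A\big(|\nabla w|^2+\omega^2|\nabla^2w|^2\big).\tag{5.5}$$
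In particular, $w$ is continuous.

If a vertex $x$ belongs to an element that meets a closed ball, choose one such ball and let $x^*$ be its point nearest to $x$. Otherwise put $x^*=x$. In both cases $|x^*-x|\le\mathcal H(x)$. Let $v_H$ be the piecewise linear function with $v_H(x)=w(x^*)$.

We check the boundary condition. Suppose $x\in\partial\Omega$ and $x^*\ne x$. The chosen ball and its mirror image are equally far from $x$, so $\omega(x)\le\mathcal H(x)$. This forces $\omega(x)\le\varepsilon\rho^2$. By (5.1), $x$ and $x^*$ lie in the same $Z_\rho(q)$ when $\varepsilon_0$ is small. Thus $w(x^*)=w(x)=0$, and $v_H\in V_H$.

For each element choose $x_K\in K$, and put $O_K=D(x_K,3\mathcal H(x_K))$. This ball contains $K$ and the points $x^*$ of its vertices. The $O_K$ have bounded overlap, because intersecting ones have comparable radii and $|K|\ge c|O_K|$.

If $d(x_K)<\rho/2$, then $w$ is constant on $O_K$, and $v_H=w$ on $K$. For all other elements, (5.1) gives $\mathcal H(x_K)\le C\varepsilon\omega(x_K)$, so $O_K$ meets at most one closed ball. We divide these elements into two groups.

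First suppose that $O_K$ meets no sphere. Then $v_H$ is the nodal interpolant on $K$, and
$$\int_K\mathcal A|\nabla(w-v_H)|^2\le C\varepsilon^2\int_K\mathcal A\omega^2|\nabla^2w|^2.$$

Next suppose that $O_K$ meets a sphere $\partial B$. We claim that
$$\|\mathcal A^{1/2}\nabla v_H\|_{L^6(K)}\le C\|\mathcal A^{1/2}\nabla w\|_{L^6(O_K)}.\tag{5.6}$$
If $K$ meets $\overline B$, all four points $x^*$ lie in the convex set $O_K\cap\overline B$, which contains a ball of radius $\mathcal H(x_K)$. Morrey's inequality on this set [10, Lemma 7.16 with Hölder's inequality] gives
$$|\nabla v_H|\le Ch_K^{-1/2}\|\nabla w\|_{L^6(O_K\cap B)}\quad\text{on }K.$$
This proves (5.6), since $\mathcal A=\kappa$ on $B$. If $K$ misses $\overline B$, then $\mathcal A=1$ on $K$, and Morrey's inequality on $O_K$ proves (5.6).

Consider the elements of the second group with $x_K\in D_i$. They satisfy $O_K\subset2D_i$ and lie within distance $C\varepsilon\omega_i$ of one sphere. Their total volume is at most $C\varepsilon\omega_i^3$. By Hölder's inequality and (5.6), they contribute at most
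$$C\varepsilon^{2/3}\omega_i^2\|\mathcal A^{1/2}\nabla w\|_{L^6(2D_i)}^2$$
to $\|w-v_H\|_a^2$. Apply (5.5) and sum over $i$. ∎

**Lemma 5.3.** *For all $\kappa\ge16$,*
$$\eta_a^2(V_\infty)\le\frac{C_m}{\log\kappa},\qquad\frac{\lambda_1\lambda_2}{\lambda_2-\lambda_1}\le C_m.$$

*Proof.* Let $v\perp V_\infty$ with $\|v\|_a=1$. By (4.2), $\|v\|_{H^1(B)}^2\le C_m/\log\kappa$ for every ball $B\subset\Omega$.

Put $\Omega'=(-1,2m+1)^3$. Let $\Psi_B\in H_0^1(\Omega')$ minimize the Dirichlet integral among functions equal to $|v|$ on $B$. Then $\Psi_B\ge0$ and $\|\Psi_B\|_{H^1(\Omega')}\le C_m\|v\|_{H^1(B)}$. The sum $\Psi=\sum_B\Psi_B$ satisfies $\int\nabla\Psi\cdot\nabla\varphi=0$ for all $\varphi\in V_\infty$, and so does $v$.

The functions $(\pm v-\Psi)_+$ belong to $V_\infty$. Testing with them shows that they vanish. Thus $|v|\le\Psi$, and (2.2) gives the first estimate.

It follows that $T\to\mathcal P_\infty T$ in operator norm on $L^2(\Omega)$ as $\kappa\to\infty$; note that $\mathcal P_\infty T$ does not depend on $\kappa$. The complement of the closed balls in $\Omega$ is connected. By the strong maximum principle, the largest eigenvalue of $\mathcal P_\infty T$ is simple. Hence $\lambda_1^{-1}-\lambda_2^{-1}$ has a positive limit as $\kappa\to\infty$. It is also positive and continuous on $[16,\infty)$, which proves the second estimate. ∎

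Let $\Gamma(N,\kappa)$ be the infimum of $\gamma_1$ over all coarse meshes with at most $N$ elements and $\sigma\le\sigma_0$.

**Theorem 5.1.** *Let $\tau=0$. There is an absolute $\beta>0$ such that, for all $\kappa\ge16$ and $N\ge N_0(m)$,*
$$\Gamma(N,\kappa)\le C_m\min\Big\{\frac1{\log\kappa}+N^{-\beta},\ \Big(\frac{\kappa^2}{N}\Big)^{\beta}\Big\}.\tag{5.7}$$
*Moreover, there is a uniform mesh with at most $N$ elements for which $\gamma_1\le C_m/\log N$ for every $\kappa\ge16$.*

*Proof.* Lemmas 3.1 and 5.3 give $\gamma_1\le C_m\eta_a^2(V_H)$. The Friedrichs inequality gives $\Theta\le C_m\|f\|_b^2$. For a mesh of type $(\varepsilon,\rho)$ with $\varepsilon\le\varepsilon_0$, Lemmas 5.1 and 5.2 in case (A) yield
$$\gamma_1\le C_m\big(\varepsilon^\alpha+(\kappa\rho)^\alpha\big)\qquad\text{if }\rho\le1/\kappa.\tag{5.8}$$
Case (B), together with the first estimate of Lemma 5.3, yields
$$\gamma_1\le C_m\big(\varepsilon^\alpha+\rho^\alpha+1/\log\kappa\big)\qquad\text{if }\rho\le1/16.\tag{5.9}$$

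*Uniform meshes.* Divide $\Omega$ into equal cubes of diameter $H$, and each cube into six tetrahedra. We can take $H$ comparable to $mN^{-1/3}$. This mesh is of type $(H^{1/2},H^{1/4})$, with $\mathcal H\equiv H$. So (5.9) proves the first bound in (5.7) with $\beta=\alpha/12$.

If $\kappa\le H^{-1/8}$, then (5.8) gives $\gamma_1\le C_mH^{\alpha/8}$. Otherwise (5.9) gives $\gamma_1\le C_m/\log(1/H)$. This proves the last assertion.

*Graded meshes.* Let $\varepsilon\le\varepsilon_0$, $\rho=\varepsilon/\kappa$ and $\mathcal H=\varepsilon\max\{\omega,\rho^2\}$. Subdivide the cells dyadically until the diameter of each cube is at most the minimum of $\mathcal H$ on it. The parent of a final cube fails this test, and $\mathcal H$ is $\varepsilon$-Lipschitz. So the diameter of a final cube lies between $\mathcal H/3$ and $\mathcal H$ at each of its points. Touching cubes therefore differ in size by at most a factor of $2$.

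We triangulate this balanced octree in the usual way (cf. [4]). Join the centre of each minimal square face to the segments of its boundary, and join the resulting triangles to the cube centres. Only finitely many shapes occur, so the mesh is of type $(\varepsilon,\rho)$. By (5.1), its number of elements is at most
$$C\int_\Omega\mathcal H^{-3}\le\frac{Cm^3}{\varepsilon^3}\Big(1+\int_0^1\!\!\int_0^1\frac{r\,dx_3\,dr}{(\rho^2+r^2+x_3)^3}\Big)\le\frac{C_1m^3}{\varepsilon^3\rho^2}=\frac{C_1m^3\kappa^2}{\varepsilon^5}.$$
Take $\varepsilon=(C_1m^3\kappa^2/N)^{1/5}$. If $\varepsilon\le\varepsilon_0$, then (5.8) proves the second bound in (5.7). Otherwise that bound follows from $\gamma_1<1$ after enlarging $C_m$. ∎

**Corollary 5.1.** *Let $\tau=0$, fix $m\ge2$ and $p$, and let $N$ be sufficiently large. Then*
$$\frac{c}{\log\kappa}\le\Gamma(N,\kappa)\le\frac{C_m}{\log\kappa}\qquad\text{whenever}\quad(\log\kappa)^{1/\beta}\le N\le\frac{c\,\kappa^2}{\log^2\kappa},$$
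*and*
$$\frac{c}{\log N}\le\sup_{\kappa\ge16}\Gamma(N,\kappa)\le\frac{C_m}{\log N}.$$

*Proof.* The upper bounds follow from Theorem 5.1. The lower bounds follow from part 2 of Theorem 4.1 with $k=2$, taking $\kappa=N$ for the second one. ∎

For every $t>0$, (5.7) gives $\Gamma(N,\kappa)\le C_m\kappa^{-t\beta}$ once $N\ge\max\{\kappa^{2+t},N_0(m)\}$. The exponent $2$ in the range of the lower bound therefore cannot be increased.

## 6 Conclusions

For touching spherical interfaces, the cost of the coarse problem in the nonnested augmented subspace method cannot be made independent of the contrast at any algebraic rate, however a shape-regular coarse mesh is graded or moved. For a fixed packing, a prescribed small factor $\gamma$ for the first eigenpair requires a number of coarse elements exponential in $1/\gamma$ in the worst case over $\kappa$. Uniform meshes of such size suffice. When $\log\kappa\le cm^2$, the iteration is unstable at the second eigenpair unless the mesh has at least $c\kappa^2/\log^2\kappa$ elements.

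These statements concern exact fine solves and factors that are uniform as $h\to0$. For fixed $m$, the size $N$ at which the optimal factor leaves the order $1/\log\kappa$ is determined only up to powers of $\log\kappa$. We have not treated two dimensions, curved elements, or basis functions adapted to the coefficient, such as those of [12, 18].
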